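# THE COST OF REMOVING MULTIPLIERS FROM AN EXACT AUGMENTED LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a problem with $n$ variables and $m<n$ equality constraints, the augmented Lagrangian of Di Pillo and Grippo avoids matrix inversions by adding $m$ variables. We study the cost of adding only $q\le m$. The results cover every smooth system of $n+q$ equations, such as the gradient of a penalty function, that gives the solution through a nonsingular zero on an open set of linear quadratic problems. If the equations are polynomial or rational in the data, their degree is at least $m-q+1$. If the data are split additively between two processors and $n\ge 2m-q$, an evaluation by smooth messages requires the exchange of at least $(m-q)^2$ real numbers. The first bound is attained by a system of equations, and within a factor of two by the gradient of a locally exact penalty function. The same gradient attains the second bound up to an additive term $10n$.

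## 1. Introduction

Near a regular solution, the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\qquad x\in\mathbb R^n,\quad g(x)\in\mathbb R^m,$$

can be replaced by the unconstrained minimization of one smooth function. Two ways of doing so date from the 1970s.

Fletcher [1] keeps the original variables and uses a multiplier estimate obtained from a linear system of order $m$. Di Pillo and Grippo [2] avoid the linear system by making the multiplier a variable. With the identity as weighting matrix, their function is

$$S(x,\lambda;c)=L(x,\lambda)+c\|g(x)\|^2+\|\nabla_xL(x,\lambda)\|^2, \tag{1}$$

where $L(x,\lambda)=f(x)+[\lambda,g(x)]$ and $[\cdot,\cdot]$ is the scalar product. They count the larger dimension among its possible drawbacks. The relation between the two constructions is described in [3, Chap. 4].

Later work has faced the same alternative. The function of Di Pillo and Lucidi [4] has one extra variable per constraint. The implementation of Fletcher's function in [5] solves linear systems, as do the constraint dissolving functions of [6] when the constraints have no special structure. Huyer and Neumaier [7] add a single variable, but their function is not smooth at its minimum points.

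The classical negative result is that a differentiable penalty on the constraint violation alone is in general not exact [8]. It does not apply to functions that use derivatives or extra variables. We know of no published lower bound relating the number of extra variables to the cost of the function.

In this paper we prove two such bounds. Suppose that $m<n$ and that only $q=m-k$ variables are added. We assume smoothness, and that the solution corresponds to a nondegenerate stationary point on some open set of linear quadratic problems. No form is prescribed for the function, and the extra variables need not represent multipliers. Then:

(a) if the gradient is polynomial or rational in the data, its degree is at least $k+1$;

(b) if $f$ and $g$ are sums of two parts held by different processors, and $n\ge m+k$, an evaluation of the gradient requires at least $k^2$ smooth real messages.

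These are essentially the degree and the size of a linear system of order $k$, and eliminating $k$ multipliers through such a system nearly attains both bounds. In particular, formulas of bounded degree can save only a bounded number of the variables in (1). Bounds on sample size and storage follow as corollaries.

The message model is due to Abelson [9]. The closest earlier result is that of Luo and Tsitsiklis [10], who proved a quadratic bound for computing an entry of $(X+Y)^{-1}$ with a restricted class of protocols. Bounds in bits for linear systems are given in [11]. These results allow no auxiliary variables. Here the processors only have to evaluate a residual, and they are given free of charge $n+q$ numbers that may depend on all the data. Such numbers appear in the theory of message spaces [12], which studies how many of them permit verification without further communication.

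On the algebraic side, Chen and Zhao [13] bound the number of terms in an identity $\det=\sum P_jQ_j$. For (a) we have to treat inhomogeneous equations that force a rectangular matrix to be rank deficient only locally, so that no such identity is available.

## 2. Problem formulation

A general purpose penalty function must work, in particular, on the following problem.

*Problem QP.*

$$\text{minimize } f(x)=\tfrac12\|x\|^2+[a,x]\quad\text{subject to } g(x)=Bx-b=0,$$

where $B$ is an $m\times n$ matrix of rank $m$ and $1\le m<n$.

We write the data as a sum of two *shares*,

$$(a,B,b)=\theta^1+\theta^2,\qquad \theta^i=(a^i,B^i,b^i),\qquad \theta=(\theta^1,\theta^2),$$

and put $f^i(x)=\frac14\|x\|^2+[a^i,x]$ and $g^i(x)=B^ix-b^i$. The solution is denoted by $\bar x(\theta)$. The usual penalty functions depend only on $\theta^1+\theta^2$. We allow separate dependence on the shares, which strengthens the lower bounds.

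Throughout, smooth means $C^\infty$, and

$$0\le q\le m,\qquad k=m-q,\qquad p=n-m.$$

**DEFINITION 1.** An *exact reformulation with $q$ auxiliary variables* is a sequence of smooth maps

$$F_c(x,y;\theta)\in\mathbb R^{n+q},\qquad x\in\mathbb R^n,\quad y\in\mathbb R^q,\quad c=1,2,\dots,$$

defined on open sets, with the following property. For every $\theta$ in some nonempty open set $\Theta$ there exist $c$ and $\bar y$ such that $F_c(\bar x(\theta),\bar y;\theta)=0$ and $\partial F_c/\partial(x,y)$ is nonsingular at this point.

The main case is $F_c=\nabla\Phi_c$, where $\Phi_c$ is a penalty function with a positive definite Hessian at $(\bar x,\bar y)$. The penalty coefficient may depend on the problem in any way. Nothing is assumed about the minimum value or about other stationary points.

**DEFINITION 2.** A reformulation has *degree at most $d$* if the following holds for each fixed $c,x,y$. Locally on the affine space of data with $g(x)=0$, each component of $F_c$ is the product of a polynomial in $\theta$ of degree at most $d$ and a smooth nonvanishing function.

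Thus denominators are not counted, and arbitrary smooth dependence on $x$, $y$ and $g(x)$ is allowed. For instance, let $\Phi_c$ be a polynomial of degree $\ell$ in $f(x)$ and the derivatives of $f$ and $g$ at $x$, with coefficients smooth in $(x,y,g(x))$. Then $\nabla\Phi_c$ has degree at most $\ell+1$. The gradient of (1) has degree at most two.

**DEFINITION 3.** A map is *evaluated with $C$ messages* if, near each point of its domain, it is a smooth function of $x,y,\mu_1,\dots,\mu_C$, where

$$\mu_t=\varphi_t(\theta^{i(t)},x,y,\mu_1,\dots,\mu_{t-1}),\qquad i(t)\in\{1,2\}, \tag{2}$$

and the $\varphi_t$ are smooth real functions. A reformulation is evaluated with $C$ messages if every $F_c$ is.

Processor $i(t)$ is the sender of $\mu_t$. Local computation is unrestricted: a processor may factorize its matrices or evaluate its functions at other points. Since the definition is local, branching on strict inequalities is also allowed.

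## 3. Preliminary results

We first remove the dependence of $c$ on the problem.

**PROPOSITION 1.** *For every exact reformulation there exist an index $c$, a nonempty open set $\Theta_0$ and a smooth map $y:\Theta_0\to\mathbb R^q$ such that $(\bar x(\theta),y(\theta))$ is a nonsingular zero of $F_c(\cdot\,;\theta)$ for all $\theta\in\Theta_0$.*

*Proof.* By the implicit function theorem, the nonsingular zeros of all the $F_c$ with $\theta\in\Theta$ are covered by countably many graphs of smooth branches $(x_j(\theta),y_j(\theta))$ of such zeros. Each branch may be taken to be defined on a closed ball in $\Theta$. The closed sets $\{\theta:x_j(\theta)=\bar x(\theta)\}$ cover $\Theta$. By Baire's theorem, one of them has nonempty interior. □

Write $F$ for this $F_c$. Fix $\theta_0\in\Theta_0$ and put $x_0=\bar x(\theta_0)$. Let $\Sigma$ be the set of data in $\Theta_0$ for which $g^1(x_0)$ and $g^2(x_0)$ have the same values as at $\theta_0$. The point $x_0$ is feasible for all these data.

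As affine coordinates on $\Sigma$ we use the $n\times(m+1)$ matrices

$$J^i=\big(\nabla f^i(x_0)\ \big|\ (B^i)^T\big),\qquad i=1,2.$$

On $\Sigma$, the share $\theta^i$ is determined by $J^i$. Put $G=B^T$ and

$$J=J^1+J^2=\big(\nabla f(x_0)\ \big|\ G\big).$$

Let $\mathcal M=\{\theta\in\Sigma:\bar x(\theta)=x_0\}$. Its points are those at which

$$J\hat\lambda=0\quad\text{for some }\hat\lambda=(1,\lambda)\in\mathbb R^{m+1}.$$

The set $\mathcal M$ is parametrized by $(J^2,G,\lambda)$ and is a manifold of codimension $p$ in $\Sigma$. A direction $(\Delta^1,\Delta^2)$ is tangent to it if and only if

$$(\Delta^1+\Delta^2)\hat\lambda+G\dot\lambda=0 \tag{3}$$

for some $\dot\lambda$, which is then the derivative of the multiplier. Dots will always denote directional derivatives.

**PROPOSITION 2.** *Let $\theta\in\mathcal M$. At $(x_0,y(\theta);\theta)$, the partial derivative of $F$ with respect to the data in the direction $(\Delta^1,\Delta^2)$ vanishes if and only if this direction is tangent to $\mathcal M$ and $\dot y=0$.*

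*Proof.* Differentiate the identity $F(\bar x(\theta),y(\theta);\theta)=0$. Since $\partial F/\partial(x,y)$ is nonsingular, the partial derivative vanishes if and only if $\dot{\bar x}=0$ and $\dot y=0$. Differentiating the Lagrange conditions along $\Sigma$ gives

$$\dot{\bar x}+(\Delta^1+\Delta^2)\hat\lambda+G\dot\lambda=0,\qquad G^T\dot{\bar x}=0.$$

Hence $\dot{\bar x}=0$ if and only if $(\Delta^1+\Delta^2)\hat\lambda$ lies in the range of $G$, which is (3). □

## 4. Degree results

In this section matrices may be complex. We use the Frobenius norm and the bilinear pairing $\langle H,E\rangle=\operatorname{tr}H^TE$.

Let $\mathcal R$ be the variety of complex $n\times(m+1)$ matrices of rank at most $m$. It has codimension $p$ and is smooth at every $J$ of rank $m$. If $v$ spans the kernel of such a $J$, the tangent space is $\{E:Ev\in\operatorname{range}J\}$. Its annihilator is

$$\{wv^T:J^Tw=0\}=\{H:JH^T=0,\ J^TH=0\}. \tag{4}$$

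The next lemma shows that a polynomial of low degree can supply nonzero elements of (4) only on a small subvariety. Its proof compares complex Hessians at a maximum point, a device familiar from the convexity theory of Andreotti and Grauert [14].

**LEMMA 1.** *Let $X\subseteq\mathcal R$ be an irreducible closed subvariety, and let $H(J)$ be an $n\times(m+1)$ matrix of polynomials of degree at most $\ell$. Assume that*

(i) *$JH(J)^T=0$ and $J^TH(J)=0$ on $X$;*

(ii) *$X$ contains a matrix $J_0$ of rank $m$ with $H(J_0)\ne0$.*

*Then the codimension of $X$ in $\mathcal R$ is at least $2(m-\ell)$.*

*Proof.* The points of $X$ at which $X$ is singular, the rank is less than $m$, or $H$ vanishes form a proper algebraic subset. Choose a polynomial $h$ that vanishes on this subset but not identically on $X$. Fix $\kappa>\ell$ and $\varepsilon>0$ with $\ell+\varepsilon\deg h<\kappa$. The function

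$$\psi(J)=\frac{\|H(J)\|^2\,|h(J)|^{2\varepsilon}}{(1+\|J\|^2)^{\kappa}}$$

is continuous and tends to zero at infinity. It therefore attains a positive maximum on $X$ at some point $J_*$, and $h(J_*)\ne0$.

Let $E$ be tangent to $X$ at $J_*$. Take a holomorphic curve $J(t)$ in $X$ with $J(0)=J_*$ and $J'(0)=E$. By (4), $H(J(t))$ has rank one for small $t$, so that

$$H(J(t))=w(t)v(t)^T,\qquad J(t)v(t)=0,\qquad J(t)^Tw(t)=0, \tag{5}$$

with $w$ and $v$ holomorphic and nonzero.

For any nonvanishing holomorphic vector $u(t)$ we have

$$\partial_t\partial_{\bar t}\log\|u\|^2=\frac{\|u'_\perp\|^2}{\|u\|^2},$$

where $u'_\perp$ is the component of $u'$ orthogonal to $u$. Apply this to $v$, $w$ and $(1,J)$. Since $\log|h(J(t))|$ is harmonic and $\log\psi(J(t))$ has a maximum at $t=0$, we obtain there

$$\frac{\|v'_\perp\|^2}{\|v\|^2}+\frac{\|w'_\perp\|^2}{\|w\|^2}\le\frac{\kappa\|E\|^2}{1+\|J_*\|^2}. \tag{6}$$

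Make unitary changes of bases so that the only nonzero entries of $J_*$ are its singular values $\sigma_1,\dots,\sigma_m$, on the diagonal. Then $v(0)$ is a multiple of the $(m+1)$st coordinate vector. A unitary change in the last $p$ rows gives $w(0)$ the same property. These bases depend only on $J_*$ and $H(J_*)$.

Differentiating the last two equations of (5) gives

$$\sigma_iv_i'=-E_{i,m+1}v_{m+1},\qquad \sigma_iw_i'=-E_{m+1,i}w_{m+1},\qquad i=1,\dots,m.$$

By (6), every $E$ tangent to $X$ therefore satisfies

$$\sum_{i=1}^m\frac{|E_{i,m+1}|^2+|E_{m+1,i}|^2}{\sigma_i^2}\le\frac{\kappa\|E\|^2}{1+\|J_*\|^2}. \tag{7}$$

Let $I=\{i:\kappa\sigma_i^2<1+\|J_*\|^2\}$. Since $\sum\sigma_i^2=\|J_*\|^2$, fewer than $\kappa$ indices lie outside $I$.

The matrices supported on the entries $(i,m+1)$ and $(m+1,i)$, $i\in I$, form a space of dimension $2|I|$ tangent to $\mathcal R$. Every nonzero member violates (7), so this space meets the tangent space of $X$ only at zero. The codimension of $X$ in $\mathcal R$ is thus at least $2|I|>2(m-\kappa)$. Letting $\kappa$ decrease to $\ell$ completes the proof. □

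We can now prove the first bound.

**THEOREM 1.** *Let $m<n$. If an exact reformulation with $q$ auxiliary variables has degree at most $d$, then*

$$q+d\ge m+1.$$

*Proof.* Keep $J^2$ at its value at $\theta_0$ and use $J$ as coordinate. The corresponding section $\mathcal M'$ of $\mathcal M$ is a real manifold of codimension $p$ contained in $\mathcal R$.

Choose $J_0\in\mathcal M'$ at which the differential of $y|_{\mathcal M'}$ has its largest rank $s\le q$, and put $y_0=y(J_0)$. By the constant rank theorem,

$$Y=\{J\in\mathcal M':y(J)=y_0\}$$

is near $J_0$ a manifold of codimension $p+s$ in the space of real matrices. The map $F(x_0,y_0;\cdot)$ vanishes on $Y$. By Proposition 2, its differential at $J_0$ has rank $p+s$.

Definition 2 now provides real polynomials $P_1,\dots,P_{p+s}$, of degree at most $d$, that vanish on $Y$ near $J_0$ and have independent gradients at $J_0$. Their real zero set is locally a manifold of the same dimension as $Y$, and so coincides with $Y$ near $J_0$.

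Let $Z$ be their complex zero set in a small neighborhood of $J_0$. It is the graph of a holomorphic map that is real for real arguments. The minors of order $m+1$ vanish at the real points of $Z$, and hence on all of $Z$. Thus $Z$ is a complex submanifold of $\mathcal R$ of codimension $s$.

Since $p\ge1$, the space (4) at $J_0$ has a nonzero element $H_0$. It annihilates the tangent space of $Z$, so that $H_0=\sum_j\beta_j\nabla P_j(J_0)$ for some constants $\beta_j$. Put

$$P=\sum_j\beta_jP_j,\qquad H=\nabla P.$$

Then $H$ has degree at most $d-1$ and $H(J_0)=H_0\neq0$. Moreover, $J_0$ is a critical point of $P|_{\mathcal R}$.

We now estimate the size of the critical set, as is customary for sums of products (cf. [13]). Choose holomorphic coordinates $\zeta$ on $\mathcal R$ near $J_0$ in which $Z=\{\zeta_1=\dots=\zeta_s=0\}$. As $P$ vanishes on $Z$, every solution of the $2s$ equations

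$$\zeta_j=0,\qquad \frac{\partial P}{\partial\zeta_j}=0,\qquad j=1,\dots,s,$$

is a critical point of $P|_{\mathcal R}$. One solution is $J_0$, so the solution set has codimension at most $2s$ there.

By (4), these critical points lie in the algebraic set

$$\{J\in\mathcal R:JH(J)^T=0,\ J^TH(J)=0\}.$$

This set therefore has an irreducible component through $J_0$ of codimension at most $2s$ in $\mathcal R$. Lemma 1 gives $2s\ge2(m-d+1)$, and $s\le q$. □

The degree has a direct meaning when the data are expectations and only samples are available. The connection between unbiased estimation and polynomials goes back to Halmos [15].

**COROLLARY 1.** *Consider an exact reformulation with $q$ auxiliary variables. Assume that there are maps $T_c$ such that*

$$\mathbb E\,T_c(x,y;\xi_1,\dots,\xi_d)=F_c(x,y;\mathbb E\,\xi_1)$$

*whenever the right side is defined and $\xi_1,\dots,\xi_d$ are independent data vectors with a common finitely supported distribution. Then the sample size satisfies $d\ge m-q+1$.*

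*Proof.* Let the distribution give weights $1-t$ and $t$ to two nearby data vectors. The left side is a polynomial in $t$ of degree at most $d$. Hence all directional derivatives of $F_c$ of order $d+1$ with respect to $\theta$ vanish. It follows that $F_c$ is locally a polynomial in $\theta$ of degree at most $d$, and Theorem 1 applies. □

## 5. Communication results

The second bound requires no algebraic structure. We write $z_+=\max(z,0)$.

**THEOREM 2.** *Let $m<n$. If an exact reformulation with $q$ auxiliary variables is evaluated with $C$ messages, then*

$$C\ge k^2-(k-p)_+^2+2p.$$

*In particular, if $n\ge2m-q$, then $C\ge(m-q)^2+2(n-m)$.*

*Proof.* After shrinking $\Theta_0$ around $\theta_0$, we may assume that one protocol (2) is used near all points $(x_0,y(\theta);\theta)$ with $\theta\in\mathcal M$. At such a point, let $\nu_t$ be the gradient of $\varphi_t$ with respect to the sender's matrix $J^{i(t)}$, the other arguments being fixed. Both $\mu_t$ and $\nu_t$ are smooth functions on $\mathcal M$. Define

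$$N_t^i=\operatorname{span}\{\nu_j:j\le t,\ i(j)=i\},\qquad W_t^i=\{w\in\mathbb R^n:w\hat\lambda^T\in N_t^i\},$$

and put $\rho_t^i=\dim W_t^i$. Clearly

$$C\ge\dim N_C^1+\dim N_C^2. \tag{8}$$

The number $\rho_t^i$ starts at zero. It can increase only when processor $i$ sends, and then by at most one. Since $\langle w\hat\lambda^T,\Delta\rangle=[w,\Delta\hat\lambda]$, we also have

$$\{\Delta\hat\lambda:\Delta\perp N_t^i\}=(W_t^i)^\perp. \tag{9}$$

Let $U=\{w\hat\lambda^T:w\in\mathbb R^n\}$. The dimensions of the spaces $N_t^i+U$ are lower semicontinuous on $\mathcal M$. We work at a point where their sum is largest, so that all of them are locally constant.

*Step 1: $\rho_C^i\ge p$.* Vary $J^i$ in a direction $\Delta\perp N_C^i$, keeping the other share and $(x,y)$ fixed. By induction on $t$, every message has zero derivative, and hence so does $F$. By Proposition 2, $\Delta\hat\lambda$ lies in the range of $G$. Thus (9) gives $n-\rho_C^i\le m$.

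*Step 2: variations of the multiplier that the first $t$ messages do not detect.* Consider the directions $(0,\Delta)$ such that

$$(0,\Delta)\text{ is tangent to }\mathcal M,\qquad \Delta\perp N_t^2,\qquad \dot y=0. \tag{10}$$

Let $V_t\subseteq\mathbb R^m$ be the space of the corresponding derivatives $\dot\lambda$. By (3) and (9), the first two conditions allow exactly those $\dot\lambda$ for which $G\dot\lambda\perp W_t^2$. These form a space of dimension at least $m-\rho_t^2$. The third condition consists of $q$ linear equations, so

$$\dim V_t\ge(k-\rho_t^2)_+. \tag{11}$$

Along a direction (10), induction gives $\dot\mu_j=0$ for $j\le t$. For a message of processor 1, the gradient $\nu_j$ depends only on $J^1$, $y$ and the earlier messages. Therefore

$$\dot\nu_j=0\qquad\text{if } j\le t\text{ and } i(j)=1. \tag{12}$$

*Step 3: these variations enlarge $N_C^1$.* Let $w\in W_t^1$, and write

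$$\sum_{j\le t,\ i(j)=1}\gamma_j\nu_j=w\hat\lambda^T.$$

This is a homogeneous linear system in $(\gamma,w)$. Its coefficients are smooth, and its rank $\dim(N_t^1+U)$ is locally constant. The given solution therefore extends smoothly to nearby points of $\mathcal M$. Differentiating along (10) and using (12), we find

$$\sum_j\dot\gamma_j\nu_j=\dot w\hat\lambda^T+\big(0\ \big|\ w\dot\lambda^T\big). \tag{13}$$

Define a linear map $\Gamma$ on $n\times(m+1)$ matrices by $\Gamma(u\,|\,E)=E-u\lambda^T$, where $u$ is the first column. Its kernel is $U$. By (13),

$$w\eta^T\in\Gamma(N_C^1)\qquad\text{for all }w\in W_t^1,\ \eta\in V_t.$$

Let $t^i_\alpha$ be the first time at which $\rho_t^i=\alpha$, and put $t^i_\alpha=\infty$ if there is none. Choose independent vectors $w_\alpha\in W^1_{t^1_\alpha}$ for $\alpha=1,\dots,\rho_C^1$. The spaces $\{w_\alpha\eta^T:\eta\in V_{t^1_\alpha}\}$ then form a direct sum in $\Gamma(N_C^1)$. Since $N_C^1\cap U$ has dimension $\rho_C^1$, inequality (11) yields

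$$\dim N_C^1\ge\rho_C^1+\sum_{\alpha=1}^{\rho_C^1}\big(k-\rho^2_{t^1_\alpha}\big)_+. \tag{14}$$

Exchanging the processors gives

$$\dim N_C^2\ge\rho_C^2+\sum_{\beta=1}^{\rho_C^2}\big(k-\rho^1_{t^2_\beta}\big)_+. \tag{15}$$

*Step 4: counting.* Consider a pair $(\alpha,\beta)\in\{1,\dots,k\}^2$ with $\min(\alpha,\beta)\le p$. By Step 1, at least one of $t^1_\alpha$ and $t^2_\beta$ is finite. They are different, because each message has only one sender.

If $t^1_\alpha<t^2_\beta$, then $\rho^2_{t^1_\alpha}<\beta\le k$, and the pair is counted by the term of index $\alpha$ in (14). Otherwise it is counted by the term of index $\beta$ in (15). There are $k^2-(k-p)_+^2$ such pairs. Adding (14) and (15), and using (8) and Step 1, proves the theorem. □

The bound extends to function values and to storage. By a *streaming evaluation* we mean one that has access to $(x,y)$, keeps $K$ real registers, and makes $\tau$ passes. In each pass it updates the registers smoothly, first using $\theta^1$ and then using $\theta^2$. Its output is a smooth function of $(x,y)$ and the registers.

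**COROLLARY 2.** *Let $m<n$ and $n\ge2m-q$, and let $F_c$ be an exact reformulation with $q$ auxiliary variables.*

(i) *If $F_c=\nabla\Phi_c$ and each $\Phi_c$ is evaluated with $C$ messages, then $C\ge\frac12k^2-m-q$.*

(ii) *If each $F_c$ has a streaming evaluation with $K$ registers and $\tau$ passes, then $\tau K\ge\frac12k^2$.*

*Proof.* For (i) we use reverse differentiation, as in [16]. Put $z=(x,y)$ and write $\Phi_c=\chi(z,\mu_1,\dots,\mu_C)$. The chain rule gives

$$\nabla\Phi_c=\nabla_z\chi+\sum_t\bar\mu_t\nabla_z\varphi_t,\qquad \bar\mu_t=\frac{\partial\chi}{\partial\mu_t}+\sum_{j>t}\bar\mu_j\frac{\partial\varphi_j}{\partial\mu_t}.$$

For $t=C,\dots,1$, the sender of $\mu_t$ obtains $\bar\mu_t$ from one new message, namely the other processor's part of the second sum. Each processor then sends its part of the first sum. The gradient is thus evaluated with $2C+2(n+q)$ messages, and Theorem 2 applies.

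For (ii), sending the registers after every update gives a protocol with $2\tau K$ messages. □

By comparison, the gradient of (1) is computed on Problem QP in two passes with $O(n)$ registers.

## 6. Choice of the multiplier function

We now show how closely the bounds are attained. The construction applies the usual elimination of adjoint variables to part of the multiplier in (1), and it works for nonlinear problems.

Let $f$ and $g$ be of class $C^3$, and let $(\bar x,\bar\lambda)$ be a stationary point of $L$. Assume that $\partial g(\bar x)/\partial x$ has rank $m$ and that $\nabla_x^2L(\bar x,\bar\lambda)$ is positive definite on its kernel. By [2, Theorem 1 and its proof], for all large $c$ the function $S$ is stationary at $(\bar x,\bar\lambda)$ and has a positive definite Hessian there.

After reordering, split $x=(x_{\rm I},x_{\rm II})$ and $g=(g_{\rm I},g_{\rm II})$, with first blocks of size $k$, so that

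$$D(x)=\partial g_{\rm I}(x)/\partial x_{\rm I}$$

is nonsingular at $\bar x$. Put $\delta=\det D$, with $\delta=1$ if $k=0$. For $y\in\mathbb R^q$ define

$$\Lambda(x,y)=(\Lambda_{\rm I},y),\qquad \Lambda_{\rm I}=-D^{-T}\nabla_{x_{\rm I}}\big(f+[y,g_{\rm II}]\big).$$

Let $r(x,y)$ be the value of $\nabla_xL$ at $(x,\Lambda(x,y))$, so that $r_{\rm I}\equiv0$. Finally, put

$$\Psi(x,y)=\big(g(x),\ \delta\,r_{\rm II}(x,y)\big),\qquad \Phi_c(x,y)=S(x,\Lambda(x,y);c).$$

**THEOREM 3.** *Under the assumptions above, $(\bar x,\bar\lambda_{\rm II})$ is a nonsingular zero of $\Psi$. For all large $c$, it is also a local minimum point of $\Phi_c$, with value $f(\bar x)$ and positive definite Hessian.*

*In particular, on the instances of Problem QP with $\delta\ne0$, both $\Psi$ and $\nabla\Phi_c$ are exact reformulations with $q$ auxiliary variables. Moreover:*

(i) *$\Psi$ is polynomial in the data, of degree at most $k+1$;*

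(ii) *$\nabla\Phi_c$ has degree at most $2(k+1)$;*

(iii) *$\nabla\Phi_c$ is evaluated with at most $k^2+10n$ messages.*

*Proof.* The map $(x,y)\mapsto(x,\Lambda(x,y))$ has an injective differential and sends $(\bar x,\bar\lambda_{\rm II})$ to $(\bar x,\bar\lambda)$. This proves the statement on the minimum of $\Phi_c$.

If $(\dot x,\dot y)$ lies in the kernel of the Jacobian of $\Psi$ at this point, then $(\dot x,\dot\Lambda)$ lies in the kernel of the Jacobian of $(\nabla_xL,g)$. The latter is nonsingular under our assumptions, so $(\dot x,\dot y)=0$.

On Problem QP, $\delta$ is independent of $(x,y)$. By Cramer's rule, $\delta$ and $\delta\Lambda$ are polynomials in the data of degree at most $k$. Hence $\delta r$ has degree at most $k+1$, which gives (i). Statement (ii) follows from

$$\delta^2\Phi_c=\delta^2f+\delta[\delta\Lambda,g]+c\,\delta^2\|g\|^2+\|\delta r\|^2.$$

For (iii), let $A$ be the value of $\nabla_x^2L$ at $(x,\Lambda)$, and put

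$$\omega=D^{-1}(g+2G^Tr)_{\rm I},\qquad u=2r-(\omega,0).$$

Subtracting $[\omega,r_{\rm I}]=0$ from $\Phi_c$ and differentiating cancels the terms containing derivatives of $\Lambda_{\rm I}$. This leaves

$$\nabla_x\Phi_c=r+2cGg+Au,\qquad \nabla_y\Phi_c=(g+G^Tu)_{\rm II}.$$

These expressions are evaluated as follows.

1. Processor 1 sends its shares of $D$ and of $\nabla_{x_{\rm I}}(f+[y,g_{\rm II}])$. Processor 2 returns $\Lambda_{\rm I}$.
2. Both send their shares of $g$ and $r$.
3. Processor 1 sends its share of $(G^Tr)_{\rm I}$. Processor 2 returns $\omega$.
4. Both send their shares of $2cGg+Au$ and of $(G^Tu)_{\rm II}$.

The number of messages is

$$(k^2+2k)+2(m+n)+2k+2(n+q)\le k^2+10n.\qquad\square$$

By Theorems 1 and 3, the least degree of an exact reformulation with $q$ auxiliary variables is exactly $m-q+1$, for all $0\le q\le m<n$. Corollary 1 is sharp as well: an unbiased estimator of $\Psi$ is obtained by taking the factors of each monomial from different samples.

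## 7. Examples

The following examples show that two of the assumptions cannot be omitted.

*Example 1.* Let $n=m$. Then $F=Bx-b$ has the solution as a nonsingular zero. It uses no auxiliary variables and is linear in the data. Hence Theorem 1 requires $m<n$, although a single degree of freedom already forces the full bound.

*Example 2.* Restrict Problem QP to matrices with $BB^T=I$, and let

$$F=x+a-B^TBa-B^Tb.$$

The Jacobian is the identity, and the zero of $F$ is the solution. Here $q=0$, the degree is at most three, and $O(n)$ messages suffice. Thus structured families of problems can escape both bounds. Theorems 1 and 2 apply again as soon as exactness is required on a neighborhood of one of these instances, however small. Good conditioning alone therefore does not lower the cost.

## 8. Concluding remarks

For smooth reformulations with a nondegenerate solution, the increase in dimension in (1) is essentially unavoidable unless the function becomes more expensive. At degree two, at most one of the $m$ extra variables can be removed. Removing $k$ of them requires degree at least $k+1$ and, when $n\ge m+k$, as many messages as a matrix of order $k$ has entries. These statements concern degree, sample size, communication and storage. They do not give the number of arithmetic operations, and they do not apply to approximate reformulations.

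Two gaps remain. For gradients of functions having a minimum at the solution, the least degree is determined here only to lie between $k+1$ and $2(k+1)$. For $m<n<m+k$, the communication bound is $p(2k-p)+2p$, and we do not know whether about $k^2$ messages are still necessary.
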